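# Instrument strength and the minimax exponent in triangular models with small first-stage slope heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the outcome equation $Y=g(X)+\varepsilon$ with first stage $X=A+BZ$, where both coefficients are unobserved and may depend on $\varepsilon$. The instrument is independent of the unobservables and has a density bounded above and below on $[-\kappa,\kappa]$, with $\kappa\le1$. The intercept has a density bounded below on its support $[-1,1]$, the slope lies within $\tau$ of one, and $g$ has smoothness $m\ge1$. For small $\tau$, we prove upper and lower bounds on the pointwise minimax risk of the form $n^{-m/(2m+1)}+n^{-\theta/2}$. In both bounds $\log(1/\theta)=\alpha+o(1+\alpha)$ as $\tau\to0$, uniformly in $\kappa$, where $\alpha=\log\kappa/\log\tau$. The strength of a fixed instrument therefore enters the exponent of the rate. Along $\tau=\kappa^p$ with $\kappa$ small, the regression rate is attainable if $p>1/\log(1+1/(2m))$ and unattainable if the inequality is reversed.

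## 1. Introduction

The subject of this paper is the triangular system
$$
Y=g(X)+\varepsilon,\qquad X=A+BZ. \tag{1.1}
$$
The treatment $X$ and the instrument $Z$ are continuous scalars, and $g$ is unknown. The vector $(\varepsilon,A,B)$ is unobserved and independent of $Z$, and its components may depend on one another.

Sunada (2026) considers the same outcome equation with a first stage that is monotone in a single unobservable. He shows that $g$ can be estimated at the regression rate $n^{-m/(2m+1)}$, and that the strength of the instrument does not affect this rate. A single unobservable means that the instrument never changes how individuals are ranked by treatment. Ranks can change once individuals with the same baseline treatment respond differently to the instrument, as they may in (1.1). We ask how much of this heterogeneity the regression rate tolerates, and what replaces it beyond that point.

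Choose units so that $A\in[-1,1]$, $B\in[1-\tau,1+\tau]$ and $Z\in[-\kappa,\kappa]$. Then $\kappa$ measures the strength of the instrument and $\tau$ the heterogeneity of the response. Both stay fixed as $n$ grows. We assume that $\kappa\le1$, that the density of $A$ is bounded below, that the density of $Z$ is bounded above and below, and that $\varepsilon$ has a bounded conditional second moment.

There are three contributions. The first is the minimax exponent for small $\tau$. The risk is bounded above and below by multiples of
$$
n^{-m/(2m+1)}+n^{-\theta/2},\qquad \theta\approx e^{-\alpha}=\kappa^{1/\log(1/\tau)},\qquad \alpha=\frac{\log\kappa}{\log\tau}. \tag{1.2}
$$
Here $\approx$ means that $\log(1/\theta)=\alpha+o(1+\alpha)$ in each bound as $\tau\to0$, uniformly over $\kappa\in(0,1]$.

The second is a threshold. For $\tau=\kappa^p$ and small $\kappa$, the regression rate holds above $p=1/\log(1+1/(2m))$ and fails by a power of $n$ below it. Moreover, once $\kappa$ is below an absolute constant, every $\tau>0$ destroys the regression rate for large enough $m$.

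The third is the method behind the two bounds. The upper bound extends the support of the instrument through a sequence of scales. The lower bound passes through the scales in the opposite direction, adding at each one an oscillation to $g$ and a matching oscillation to the law of the unobservables. A change of scale by $\tau^{\gamma}$ multiplies the exponent by about $1-\gamma$ in the first argument and by about $1/(1+\gamma)$ in the second. There are about $\alpha/\gamma$ scales, so both products approach $e^{-\alpha}$. Neither argument is sharp with a single scale.

The control function literature, including Newey, Powell and Vella (1999) and Imbens and Newey (2009), works with a scalar first-stage unobservable. Kasy (2011) shows that the approach generally fails with a random coefficient first stage. Hoderlein, Holzmann and Meister (2017) study identification when both equations are linear with random coefficients. Kasy (2014) proposes to exploit monotonicity in an instrument with large support; see the correction by Hoderlein, Holzmann, Kasy and Meister (2017). The last step of our upper bound uses his idea of integrating over the whole range of the instrument. Here most of that range is unobserved.

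Nonparametric instrumental regression needs no first stage, but relies on completeness (Newey and Powell, 2003). Its minimax rates are expressed through an assumed degree of ill-posedness (Hall and Horowitz, 2005; Chen and Reiss, 2011; Chen and Christensen, 2018). The preprint *Weak Identification in Nonparametric Instrumental Variables Models* (2026) studies weak instruments in that framework. Completeness can fail under our assumptions, and the exponent in (1.2) is derived from the two support parameters.

The closest analytic work concerns extrapolation. Gaillac and Gautier (2022) give minimax rates for the density of random coefficients when exogenous regressors have limited variation. Demanet and Townsend (2019) find the optimal fractional power for extrapolating an analytic function, and we use their balance between noise and polynomial degree at each scale. Those inverse problems are linear. Ours involves the product of $g$ with the first-stage distribution, and the lower bound exploits that product.

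Section 2 states the assumptions and a quantitative identification result. Section 3 gives the estimator and the minimax bounds. The appendices contain the proofs.

## 2. Identification

Fix $m\ge1$, $M\ge4$, $\kappa\in(0,1]$ and $\tau\in(0,1/2]$.

**Assumption 2.1.** (i) $(\varepsilon,A,B)$ is independent of $Z$, and $\mathbb E[\varepsilon^2\mid A,B]\le M^2$. (ii) $Z$ takes values in $[-\kappa,\kappa]$, where its density lies between $1/(M\kappa)$ and $M/\kappa$.

**Assumption 2.2.** (i) $A$ takes values in $[-1,1]$, where its density is at least $1/M$. (ii) $|B-1|\le\tau$.

No smoothness is required of the law of the unobservables or of the density of $Z$.

**Assumption 2.3.** $g(0)=0$, and $g$ belongs to the Hölder ball of order $m$ and radius $M$ on $\mathbb R$.

Let $\mathcal S$ be the set of structures satisfying these assumptions. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on $(m,M,\kappa,\tau)$ and on fixed auxiliary parameters, but not on the structure or on $n$. The constants $K,K_0,K_1,K_2$ are absolute.

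**Remark 2.4.** Neither standard route to $g$ works on $\mathcal S$. Let $A$ and $B$ be independent and uniform, and let $\kappa\le1/8$. For $|x|<3/4$ the conditional rank is $V(x|z)=F_{X|Z}(x|z)=(x-z+1)/2$. If $\mathbb E[\varepsilon\mid A,B]=A(B-1)/\tau$, then $\mathbb E[Y\mid x,z]=g(x)-\tau z/3$. The identity in Sunada (2026, Proposition 2.6), integrated over $y$, then returns
$$
\nabla_x\mathbb E[Y\mid x,z]-\frac{\nabla_xV}{\nabla_zV}\nabla_z\mathbb E[Y\mid x,z]=g'(x)-\tau/3 .
$$
If instead $\varepsilon$ is independent of $(A,B,Z)$, then $\varepsilon-\sin(\pi X)$ is independent of $Z$, because $X$ modulo 2 is uniform given $Z$. Independence of the error and the instrument therefore cannot by itself distinguish $g(x)$ from $g(x)+\sin(\pi x)$. ∎

For $j=0,1$, the distribution of the data determines
$$
\Gamma^j(\phi)=\int_{-\kappa}^{\kappa}\mathbb E[Y^j\phi(X,z)\mid Z=z]\,dz .
$$
With $e_k(x,z)=e^{i(k_1x+k_2z)}$, we measure the observable distance between two structures by
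$$
d(\Gamma,\tilde\Gamma)=\sum_{j=0}^1\sum_{k\in\mathbb Z^2}(1+|k|)^{-4}\,\big|\Gamma^j(e_k)-\tilde\Gamma^j(e_k)\big| .
$$

Let $\mu$ be the law of $(A,B)$, and let $d\nu=\mathbb E[\varepsilon\mid A=a,B=b]\,d\mu$. For a smooth compactly supported $v$, put
$$
D_v(x)=\int v\Big(\frac{x-a}{b}\Big)\frac{d\mu}{b},\qquad
U_v(x)=\int v\Big(\frac{x-a}{b}\Big)\frac{d\nu}{b},\qquad Q_v=gD_v+U_v . \tag{2.1}
$$
If $v$ is supported in $[-\kappa,\kappa]$, the substitution $x=a+bz$ gives
$$
\int\psi D_v\,dx=\Gamma^0(\psi\otimes v),\qquad \int\psi Q_v\,dx=\Gamma^1(\psi\otimes v), \tag{2.2}
$$
so $D_v$ and $Q_v$ are identified.

Fix a smooth $w:\mathbb R\to[0,1]$, supported in $[-\kappa,\kappa]$ and equal to one on $[-\kappa/2,\kappa/2]$. For $|x|\le1+\kappa/8$,
$$
D_w(x)\ge\tfrac23P(|A-x|\le\kappa/4)\ge\kappa/(12M).
$$
On this interval the weighted regression of $Y$ on $X$ is
$$
\bar g:=Q_w/D_w=g+\beta,\qquad \beta:=U_w/D_w . \tag{2.3}
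$$
It remains to recover the endogeneity bias $\beta$ up to a constant.

**Proposition 2.5.** There is an absolute constant $K_1$ with the following property. Let $t\ge3$ and an integer $J$ satisfy $\kappa t^J\ge192$, suppose $\tau\le(K_1t)^{-2}$, and put
$$
\theta=\Big(1-\frac{\log(K_1t)}{\log(1/\tau)}\Big)^J. \tag{2.4}
$$
Then any two structures in $\mathcal S$ satisfy
$$
\sup_{|x|\le1}\big|\{\tilde\beta(x)-\tilde\beta(0)\}-\{\beta(x)-\beta(0)\}\big|\le C\,d(\Gamma,\tilde\Gamma)^{\theta}.
$$
In particular, $g$ is identified on $[-1,1]$.

*Proof.* See Appendix B. ∎

**Remark 2.6.** If $Z$ ranged over $[-8,8]$, we could take $w=1$ on $[-4,4]$. Then $U_w$ and $D_w$, and hence $\beta$, would be constant on $[-1,1]$. The proof reaches this situation in $J$ steps, each enlarging the range of the instrument by the factor $t$. ∎

## 3. Estimation and minimax rates

### 3.1. Estimation

Let $(Y_i,X_i,Z_i)_{i\le n}$ be a random sample. Let $\Delta_i$ be the length of the set of points of $[-\kappa,\kappa]$ whose nearest sample value of the instrument is $Z_i$, and put
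$$
\hat\Gamma^j(\phi)=\sum_{i=1}^n\Delta_iY_i^j\phi(X_i,Z_i).
$$
Spacing weights avoid estimating the density of $Z$, as in Lewbel and Schennach (2007).

Take a smooth compactly supported kernel $\mathsf k$ of order $\lceil m\rceil$, and set $h=n^{-1/(2m+1)}$. With $\phi_x(x',z)=h^{-1}\mathsf k((x'-x)/h)w(z)$, estimate $\bar g(x)$ by
$$
\bar g_n(x)=\frac{\hat\Gamma^1(\phi_x)}{\max\{\hat\Gamma^0(\phi_x),\,\kappa/(12M)\}} .
$$

The bias is estimated by minimum distance, in the spirit of Beran and Millar (1994). The pseudometric $d$ is a weighted $\ell^1$ distance, so $\mathcal S$ contains a $d$-dense sequence. Select its first member whose distance from $\hat\Gamma$ is within $n^{-1/2}$ of the infimum, and let $\tilde\beta$ be the bias function of that member. The estimator is
$$
\hat g(x)=\bar g_n(x)-\bar g_n(0)-\{\tilde\beta(x)-\tilde\beta(0)\}. \tag{3.1}
$$

### 3.2. The minimax exponent

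Write
$$
\mathcal R_n=\inf_{\check g}\ \sup_{\mathcal S}\ \sup_{|x|\le1}\ \mathbb E\,|\check g(x)-g(x)|,
$$
with the infimum taken over all estimators. The main result is the following.

**Theorem 3.1.** For every $\upsilon\in(0,1)$ there is a $\tau_\upsilon>0$, depending on $\upsilon$ alone, such that the following holds under Assumptions 2.1–2.3. Let $\tau\le\tau_\upsilon$ and $\kappa\in(0,1]$, and put
$$
\alpha=\frac{\log\kappa}{\log\tau},\qquad \theta_\pm=\exp\{-\alpha\pm\upsilon(1+\alpha)\}.
$$
Then, for all large $n$,
$$
c\big(n^{-m/(2m+1)}+n^{-\theta_+/2}\big)\le\mathcal R_n\le C\big(n^{-m/(2m+1)}+n^{-\theta_-/2}\big).
$$
The estimator (3.1) attains the upper bound.

*Proof.* See Appendices C and E. ∎

Comparing $e^{-\alpha}$ with $2m/(2m+1)$, and taking $\upsilon$ small, locates the threshold.

**Corollary 3.2.** Fix $p>0$, let $\tau=\kappa^p$, and put $p_m=1/\log(1+1/(2m))$. For all sufficiently small $\kappa$:

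(i) if $p>p_m$, then $\mathcal R_n\asymp n^{-m/(2m+1)}$;

(ii) if $p<p_m$, then $n^{m/(2m+1)}\mathcal R_n$ grows at least like a positive power of $n$.

For example, $p_1\approx2.47$ and $p_2\approx4.48$. The next result is less sharp but involves no limit in $\tau$ or $\kappa$.

**Proposition 3.3.** There is an absolute constant $K$ such that the following hold under Assumptions 2.1–2.3.

(i) If $\tau\le(\kappa/K)^{2m+1}$, then $\mathcal R_n\asymp n^{-m/(2m+1)}$.

(ii) For every $\tau$ and $\kappa$, and all large $n$,
$$
\mathcal R_n\ge c\big(n^{-m/(2m+1)}+n^{-\theta/2}\big),\qquad \theta=\frac{\log(K/\tau)}{\log(1/(\tau\kappa))}.
$$

*Proof.* See Appendices C and D. ∎

If $\kappa<1/K$, then $\theta<1$ in part (ii). However small $\tau$ is, additional smoothness of $g$ then cannot bring the rate close to $n^{-1/2}$.

**Remark 3.4.** The two structures used in each lower bound have the same law of $(A,B,Z)$. The bounds therefore persist when this law is revealed to the econometrician. They also pass to every larger model, including models with a nonlinear first stage or a nonseparable outcome equation. ∎

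**Remark 3.5.** Theorem 3.1 determines the exponent to leading order as $\tau\to0$. It does not give its exact value at a fixed $\tau$, and we prove no upper bound for $\tau>(3K_1)^{-2}$. The result is a worst-case statement, and the least favorable first stage changes with $n$. The constants are not optimized, and we do not address the computation of (3.1). ∎

## Appendix A. Norms and extrapolation

For $r>0$ and an integer $N\ge1$, let $\omega_0=1$ and
$$
\omega_k(r,N)=\frac{\min(r,rN/k)^k}{k!},\qquad
\|\phi\|_{r,N}=\sum_{k\ge0}\omega_k(r,N)\,\|\phi^{(k)}\|_\infty .
$$
The function $\phi$ may take values in a Banach algebra. Up to order $N$ this is the norm of a function analytic in a strip of width $r$. Beyond order $N$ it is weak enough to allow compact support.

**Lemma A.1.**

(i) The norm is submultiplicative, and $\|e^{i\xi\,\cdot}\|_{r,N}\le e^{|\xi|r}$. If $r'\le r$ and $r'N'\le rN$, then $\|\phi\|_{r',N'}\le\|\phi\|_{r,N}$.

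(ii) There is a constant $K_0\ge1$ such that, for every $\rho>0$ and $N$, some smooth probability density $\varrho_{\rho,N}$ supported in $[-\rho,\rho]$ satisfies $\|\mathbf 1_I*\varrho_{\rho,N}\|_{\rho/K_0,N}\le3^N$ for all intervals $I$.

(iii) If $L\ge1$ and $j\le LN$, then $\omega_k(r/C,N)\le C^N(N/r)^j\omega_{k+j}(r,N)$ for all $k$, with $C$ depending only on $L$. Hence $\|\phi^{(j)}\|_{r/C,N}\le C^N(N/r)^j\|\phi\|_{r,N}$.

(iv) $\omega_j(r,N)\,\omega_k(r,N)\le4^{j+k}\omega_{j+k}(r,N)$.

*Proof.* Put $s_k=\max(1,k/N)$, so that $\omega_k=(r/s_k)^k/k!$.

(i) Since $s_k$ is nondecreasing, $\binom{j+k}{j}\omega_{j+k}\le\omega_j\omega_k$, and Leibniz's rule gives submultiplicativity. The other claims follow term by term.

(ii) We use the classical construction by repeated convolution (Hörmander, 1990, Section 1.3). The density $\varrho\propto e^{-1/(1-x^2)}$ on $(-1,1)$ satisfies $\|\varrho^{(k)}\|_{L^1}\le(C_0k^2)^k$ for an absolute $C_0\ge1$. Convolve $N$ copies, each rescaled to $[-\rho/N,\rho/N]$. Spreading $k$ derivatives evenly over the copies gives
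$$
\|\varrho_{\rho,N}^{(k)}\|_{L^1}\le(4C_0Ns_k^2/\rho)^k .
$$
With $K_0=24C_0$, the norm in question is at most $\sum_k(\max(N,k)/6)^k/k!\le e^{N/6}+1\le3^N$.

(iii) We have $s_{k+j}\le(1+L)s_k$, $s_k^j\le e^{Lk}$ and $(k+j)!/k!\le2^{k+j}(LN)^j$. Thus
$$
\omega_k(r,N)/\omega_{k+j}(r,N)\le(LN/r)^j\{2(1+L)\}^{k+j}e^{Lk}.
$$
Replacing $r$ by $r/C$ in $\omega_k$ absorbs the factors exponential in $k$.

(iv) For $j,k\ge1$, the ratio $\omega_j\omega_k/\omega_{j+k}$ is at most $\binom{j+k}{j}(1+k/j)^j(1+j/k)^k\le4^{j+k}$. ∎

**Lemma A.2.** Let $t\ge1$. If $|G|\le e_0$ on $[-r,r]$ and $|G^{(N)}|\le e_1N!\,r^{-N}$ on $[-tr,tr]$, then $|G|\le(2t)^N(e_0+e_1)$ on $[-tr,tr]$.

*Proof.* The Taylor polynomial of degree $N-1$ at zero differs from $G(s)$ by at most $e_1|s/r|^N$. It is therefore bounded by $e_0+e_1$ on $[-r,r]$. By the extremal property of Chebyshev polynomials, it is bounded by $(2t)^{N-1}(e_0+e_1)$ on $[-tr,tr]$. Add the remainder $e_1t^N$. ∎

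## Appendix B. Proof of Proposition 2.5

Write $d=d(\Gamma,\tilde\Gamma)$, which is bounded over $\mathcal S$. Let $\delta=\tilde\beta-\beta$ for $|x|\le1+\kappa/8$, and $\delta=0$ elsewhere. Put $E_v=\tilde U_v-U_v$. This is the transform (2.1) of $\tilde\nu-\nu$, a measure of total variation at most $2M$.

**Lemma B.1.** For every $\epsilon\in(0,1)$ there are $k$ and $C$ such that
$$
\|E_v-\delta D_v\|_\infty\le Cd^{1-\epsilon}\|v\|_{C^k}
$$
for all smooth $v$ supported in $[-\kappa/24,\kappa/24]$.

*Proof.* Take $k\ge4$, normalize $\|v\|_{C^k}=1$, and put $p=k/(k+5)$. Let $\|G\|_-$ be the supremum of $|\int G\psi|$ over $\|\psi\|_{C^4}\le1$. Convolution with a smooth kernel of order $k$ and bandwidth $h\le1$ gives
$$
\|G\|_\infty\le C\big(h^k\|G\|_{C^k}+h^{-5}\|G\|_-\big).
$$
On bounded subsets of $C^k$, therefore,
$$
\|G\|_\infty\le C\|G\|_-^{\,p}. \tag{B.1}
$$

The measures $\Gamma^j$ are supported in a fixed compact subset of $(-\pi,\pi)^2$. Multiply $\psi\otimes v$ by a fixed cutoff and expand it in a Fourier series. By (2.2),
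$$
\|\tilde D_v-D_v\|_-+\|\tilde Q_v-Q_v\|_-\le Cd,
$$
and the same holds for $w$. By (B.1), $\tilde D_v-D_v$ and $\tilde D_w-D_w$ are uniformly $O(d^p)$.

The functions $D_v,U_v,Q_v$ vanish for $|x|\ge1+\kappa/16$. Hence $D_v/D_w$ and
$$
G:=U_v-\beta D_v=Q_v-Q_wD_v/D_w
$$
extend by zero to functions with bounded $C^k$ norms. Now
$$
\tilde G-G=(\tilde Q_v-Q_v)-(\tilde Q_w-Q_w)\frac{D_v}{D_w}-\tilde Q_w\Big(\frac{\tilde D_v}{\tilde D_w}-\frac{D_v}{D_w}\Big).
$$
Thus $\|\tilde G-G\|_-\le Cd^p$, and (B.1) gives $\|\tilde G-G\|_\infty\le Cd^{p^2}$. Finally,
$$
E_v-\delta D_v=\tilde G-G+\tilde\beta(\tilde D_v-D_v).
$$
Choose $k$ so that $p^2\ge1-\epsilon$. ∎

Let $K_2=64K_0$ and $|v|_{r,N}=\|v\|_{r/K_2,N}$. Call a real function on $\mathbb R$ an *extension* if it agrees with $\delta$ on $[-1,1]$. It need not be smooth.

**Lemma B.2.** Let $r\le8$, $t\ge1$ and $\tau t\le1/512$. Suppose an extension $q$ satisfies
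$$
\|E_v-qD_v\|_\infty\le C_1\tau^N|v|_{r,N}
$$
for all smooth $v$ supported in $[-r,r]$. Then some extension $q'$ satisfies
$$
\|E_v-q'D_v\|_\infty\le C(72K_2t\tau)^N|v|_{r,N}
$$
for all smooth $v$ supported in $[-tr,tr]$. The constant $C$ depends only on $C_1,r,t,M$.

*Proof.* *Step 1: extrapolating a determinant.* Define
$$
W(v,v')=E_vD_{v'}-E_{v'}D_v=(E_v-qD_v)D_{v'}-(E_{v'}-qD_{v'})D_v .
$$
Let $v,v'$ be supported in $[-r/2,r/2]$, with $|v|_{r,N},|v'|_{r,N}\le1$. Write $v_s=v(\cdot-s)$, fix $x$, and put $G(s)=W(v_s,v'_s)(x+s)$. The hypothesis gives $|G(s)|\le C\tau^N$ for $|s|\le r/2$.

For every $s$,
$$
D_{v_s}(x+s)=\int v\Big(\frac{x-a}{b}+s\,\frac{1-b}{b}\Big)\frac{d\mu}{b},
$$
and the same formula holds for $E$ with $\tilde\nu-\nu$ in place of $\mu$. Since $|1-b|/b\le2\tau$, Leibniz's rule gives $|G^{(N)}|\le CN!\,(2K_2\tau/r)^N$. Lemma A.2, with radius $r/2$ and ratio $4t$, then bounds $G$ on $[-2tr,2tr]$. As $x$ was arbitrary,
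$$
\|W(v,v')\|_\infty\le e_*|v|_{r,N}|v'|_{r,N},\qquad e_*:=C(8K_2t\tau)^N, \tag{B.2}
$$
whenever $v$ and $v'$ are supported in a common interval of length $r$ with center in $[-2tr,2tr]$.

*Step 2: a partition of unity.* Let $\rho=r/16$ and
$$
\chi_j=\mathbf 1_{[(j-1/2)\rho,\,(j+1/2)\rho]}*\varrho_{\rho/4,N}.
$$
These functions sum to one and satisfy $|\chi_j|_{r,N}\le3^N$. Each equals one within $\rho/4$ of $j\rho$ and vanishes beyond distance $3\rho/4$.

Fix $x$. For $|j\rho|\le2tr$,
$$
\frac{x-a}{b}-j\rho=\frac{x-j\rho-a-(b-1)j\rho}{b},\qquad |(b-1)j\rho|\le\frac{\rho}{16}.
$$
Call such an index *central* if $|x-j\rho|\le1$. For a central index, $|x-j\rho-a|\le\rho/16$ implies $\chi_j((x-a)/b)=1$. Assumption 2.2 then gives $D_{\chi_j}(x)\ge\rho/(24M)$. If instead $|x-j\rho|>1+2\rho$, then $E_{v\chi_j}(x)=D_{v\chi_j}(x)=0$ for every $v$.

*Step 3: gluing.* The central indices are consecutive, and there are at most $64t+1$ of them. For each, put $q_j=E_{\chi_j}(x)/D_{\chi_j}(x)$. Applying (B.2) to neighbors shows that any two of the $q_j$ differ by at most $C9^Ne_*$.

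If $|x|\le1$, then $0$ is central and the hypothesis gives $|q_0-\delta(x)|\le C(3\tau)^N$. In that case set $q'(x)=\delta(x)$. Otherwise let $q'(x)$ be any of the $q_j$, or zero if there is none.

Let $v$ be supported in $[-tr,tr]$, and write $v=\sum_iv\chi_i$ over $|i\rho|\le tr+\rho$. An index $i$ that contributes at $x$ has $|x-i\rho|\le1+2\rho$, so there is a central $j$ with $|i-j|\le2$. By (B.2),
$$
|E_{v\chi_i}(x)-q_jD_{v\chi_i}(x)|=\frac{|W(v\chi_i,\chi_j)(x)|}{D_{\chi_j}(x)}\le C9^Ne_*|v|_{r,N}.
$$
Replace $q_j$ by $q'(x)$ and sum over $i$. ∎

*Proof of Proposition 2.5.* Put $K_1=288K_2$, $\Lambda=\log(1/\tau)$ and $\varpi=1-\log(72K_2t)/\Lambda$. The condition on $\tau$ gives $\varpi\ge1/2$ and $\tau t\le1/512$. Since $\delta$ is bounded, we may assume that $d$ is small.

Choose $N_0$ with $\tau^{N_0+1}<d^{1-\epsilon}\le\tau^{N_0}$; if $d=0$, take $N_0$ arbitrarily large. Put $r_j=8t^{j-J}$ and $N_{j+1}=\lfloor\varpi N_j\rfloor$. Since $r_0\le\kappa/24$, Lemma B.1 gives the hypothesis of Lemma B.2 at $(r_0,N_0)$.

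For large $N_0$ we have $N_j\le tN_{j+1}$, so $|v|_{r_j,N_j}\le|v|_{r_{j+1},N_{j+1}}$ by Lemma A.1(i). Also $(72K_2t\tau)^{N_j}\le\tau^{N_{j+1}}$. The conclusion of Lemma B.2 at one stage therefore implies its hypothesis at the next.

At stage $J$, take $v=\mathbf 1_{[-6,6]}*\varrho_{2,N_J}$. For $|x|\le1$ we have $|x-a|/b\le4$, so $v((x-a)/b)=1$ and
$$
\Big|\int b^{-1}d(\tilde\nu-\nu)-\delta(x)\int b^{-1}d\mu\Big|\le C(3\tau)^{N_J}.
$$
Neither integral depends on $x$, and the second is at least $2/3$. Since $N_J\ge\varpi^JN_0-J$, we obtain $|\delta(x)-\delta(0)|\le Cd^{\theta'}$ with
$$
\theta'=(1-\epsilon)\varpi^J\Big(1-\frac{\log3}{\Lambda}\Big)\ge(1-\epsilon)\Big(\varpi-\frac{\log 3}{\Lambda}\Big)^J .
$$
For small $\epsilon$ this exceeds (2.4). Identification follows from (2.3) and $g(0)=0$. ∎

## Appendix C. Proof of the upper bounds

If $\Delta_i>s$, then a subinterval of $[-\kappa,\kappa]$ of length $s/2$ adjacent to $Z_i$ contains no other observation. Hence $P(\Delta_i>s\mid Z_i)\le2e^{-c(n-1)s}$, and $\mathbb E[\Delta_i^2\mid Z_i]\le C/n^2$.

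Condition on $Z_1,\dots,Z_n$. The mean of $\hat\Gamma^j(\phi)$ is then a Riemann sum for the function
$$
z\mapsto\mathbb E\big[\{g(A+Bz)+\varepsilon\}^j\phi(A+Bz,z)\big].
$$
Because $m\ge1$, this function has Lipschitz constant at most $C\|\phi\|_{C^1}$. The Riemann error is therefore at most $C\|\phi\|_{C^1}\sum_i\Delta_i^2$. The conditional variance is at most $C\sum_i\Delta_i^2\,\mathbb E[|\phi(X_i,Z_i)|^2\mid Z_i]$. It follows that
$$
\mathbb E|\hat\Gamma^j(\phi)-\Gamma^j(\phi)|\le C\Big\{\frac{\|\phi\|_{C^1}}{n}+\Big(\frac{\Gamma^0(|\phi|^2)}{n}\Big)^{1/2}\Big\}. \tag{C.1}
$$

Taking $\phi=e_k$ and summing gives $\mathbb E\,d(\hat\Gamma,\Gamma)\le Cn^{-1/2}$. The selected structure satisfies $d(\tilde\Gamma,\Gamma)\le2d(\hat\Gamma,\Gamma)+n^{-1/2}$. By Proposition 2.5 and Jensen's inequality, the bias correction in (3.1) has expected error at most $Cn^{-\theta/2}$.

Next take $\phi=\phi_x$. The functions $D_w$ and $Q_w$ lie in a fixed Hölder ball of order $m$, so (2.2) and (C.1) give
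$$
\mathbb E|\bar g_n(x)-\bar g(x)|\le C\{h^m+(nh^2)^{-1}+(nh)^{-1/2}\}\le Cn^{-m/(2m+1)}
$$
for $|x|\le1$. Thus, for every $\theta$ allowed by Proposition 2.5,
$$
\sup_{\mathcal S}\sup_{|x|\le1}\mathbb E|\hat g(x)-g(x)|\le C\big(n^{-m/(2m+1)}+n^{-\theta/2}\big).
$$

For Proposition 3.3(i), take $J=1$, $t=192/\kappa$ and $K\ge192K_1$. Then $\theta\ge2m/(2m+1)$.

For Theorem 3.1, fix a small $\gamma>0$ and take $t=\tau^{-\gamma}$ and $J=\lceil\log(192/\kappa)/\log t\rceil$. For $\tau$ below a threshold depending only on $\gamma$, Proposition 2.5 applies, $J\le\alpha/\gamma+2$, and
$$
\log\frac1\theta\le\Big(\frac\alpha\gamma+2\Big)\log\frac1{1-\gamma-\gamma^2}.
$$
Once $\gamma$ is small in terms of $\upsilon$, the right side is at most $\alpha+\upsilon(1+\alpha)$ for all $\alpha\ge0$. ∎

## Appendix D. Proof of the lower bound in Proposition 3.3

### D.1. Reduction to an approximate identity

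Full independence constrains the entire conditional law of $Y$. We handle this by writing translations of the error density as power series.

Let $\operatorname{sinc}e=(\sin e)/e$. Let $\varphi$ be the density proportional to $\operatorname{sinc}^4(e)+\operatorname{sinc}^4(e+\pi/2)$, rescaled to have second moment one. On the real line $\varphi(e)\asymp(1+|e|)^{-4}$. The function $\varphi$ is entire, and $|\varphi(e+\zeta)|\le C\exp(C|\zeta|)\varphi(e)$ for real $e$ and complex $\zeta$. Cauchy's estimate on a circle of radius $p$ gives
$$
|\varphi^{(p)}|\le CR^p\varphi\qquad(p\ge0),
$$
with absolute constants $C$ and $R\ge1$.

Let $\mathbb A$ be the Banach algebra of real power series $\mathsf c=\sum_p\mathsf c_ps^p$ with norm $|\mathsf c|=\sum_p|\mathsf c_p|R^p$. Complex coefficients will be allowed in intermediate expressions. Put $\mathsf c\diamond\varphi=\sum_p\mathsf c_p(-1)^p\varphi^{(p)}$. Then, for real $t$,
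$$
|\mathsf c\diamond\varphi|\le C|\mathsf c|\varphi,\qquad \int\mathsf c\diamond\varphi=\mathsf c_0,\qquad (e^{st}\mathsf c)\diamond\varphi=(\mathsf c\diamond\varphi)(\cdot-t). \tag{D.1}
$$
Write $\Phi(t)=(e^{st}-1)/s\in\mathbb A$. In any of our submultiplicative norms, $\|\delta\|\le1$ implies
$$
\|e^{\pm s\delta}\|\le e^R,\qquad\|\Phi(\delta)\|\le e^R\|\delta\|,\qquad\|\Phi(\delta)-\delta\|\le e^R\|\delta\|^2 . \tag{D.2}
$$

From now on $\mathbb E_B$ denotes averaging over $B$ uniform on $[1-\tau,1+\tau]$, and $u=x-z$. For a function $\lambda(a,b)$, put
$$
\bar\lambda(u,z)=\mathbb E_B\,\lambda(u+(1-B)z,B)=\mathbb E_B\,\lambda(x-Bz,B).
$$
A *triple* consists of a smooth real function $\delta$ and smooth $\mathbb A$-valued functions $\lambda_0,\lambda_1$. Its support refers to the first argument of each function. Its *residual* is
$$
F(u,z)=\Phi(\delta(u+z))\,f(u,z)-\bar\lambda_1(u,z),\qquad f:=1+\bar\lambda_0 .
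$$

**Lemma D.1.** Let $\kappa\le1/8$, and take a triple supported in $[-1/2,1/2]$. Suppose that $\sup|\lambda_0|$, $\sup|\lambda_1|$ and $\|\delta\|_{C^{\lceil m\rceil}}$ are below a sufficiently small constant. If $|F|\le n^{-1/2}$ for $|z|\le\kappa$, then $\mathcal R_n\ge c|\delta(0)|$.

*Proof.* Let $Z$ be uniform. We define two structures, with $(A,B)$ in $[-1,1]\times[1-\tau,1+\tau]$.

- In the first, $g=\delta$, and $(\varepsilon,A,B)$ has density proportional to $\{(1+\lambda_0(a,b))\diamond\varphi\}(e)$.
- In the second, $g=0$, and the density is proportional to $\{(1+\lambda_0(a,b)+s\lambda_1(a,b))\diamond\varphi\}(e)$.

By (D.1), both expressions are close to $\varphi(e)$ in ratio. They have the same normalizing constant and give the same law to $(A,B)$. Moving $\delta(0)$ from $g$ into $\varepsilon$ in the first structure leaves the data unchanged and puts both structures in $\mathcal S$. Their values of $g(1)$ then differ by $|\delta(0)|$.

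Compare the densities of $(Y,X)$ given $Z=z$, noting that $|Bz|\le1/4$. For $|x|>3/4$ they coincide, since only intercepts with $|a|>1/2$ contribute. For $|x|\le3/4$ they are a common multiple of
$$
(e^{s\delta(x)}f)\diamond\varphi\qquad\text{and}\qquad(f+s\bar\lambda_1)\diamond\varphi .
$$
The difference is $(sF)\diamond\varphi$, so the likelihood ratio is uniformly $1+O(n^{-1/2})$. The Kullback–Leibler divergence between the two samples is therefore bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the claim. ∎

The same comparison gives the bound of Stone (1980) for every $\kappa$. Take $\lambda_0=\lambda_1=0$, and let $\delta$ be a bump at $x=1$ of width $h=n^{-1/(2m+1)}$ and height $ch^m$. The likelihood ratio is $1+O(|\delta(X)|)$, and $X$ has a bounded density. The divergence is therefore $O(nh^{2m+1})=O(1)$, and
$$
\mathcal R_n\ge cn^{-m/(2m+1)}. \tag{D.3}
$$

### D.2. One scale

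For integers $0\le k<T$ there are polynomials $\ell_{k,T}$ with
$$
\mathbb E_B[\ell_{k,T}(B)(1-B)^j]=\mathbf 1\{j=k\}\quad(j<T),\qquad \sup_{|b-1|\le\tau}|\ell_{k,T}(b)|\le16^T\tau^{-k}. \tag{D.4}
$$
Indeed, let $P_j$ be the Legendre polynomials and $c_{jk}$ the coefficient of $t^k$ in $P_j(t)$, so that $|c_{jk}|\le4^j$. By orthogonality,
$$
\ell_{k,T}(b)=\tau^{-k}\sum_{j<T}(2j+1)c_{jk}P_j\Big(\frac{1-b}{\tau}\Big)
$$
has the required properties. The sum $\ell_T=\sum_{k<T}\ell_{k,T}$ satisfies $|\ell_T|\le(32/\tau)^T$.

Given $\delta$, consider the triple
$$
\lambda_0=0,\qquad\lambda_1(a,b)=\ell_T(b)\Phi(\delta(a)). \tag{D.5}
$$
Since $\mathbb E_B[\ell_T(B)(1-B)^k]=1$ for $k<T$, its residual satisfies
$$
\partial_z^kF(u,0)=0\quad(k<T),\qquad
|\partial_u^j\partial_z^kF|\le(1+32^T)\,\|\Phi(\delta)^{(j+k)}\|_\infty\quad(k\ge T). \tag{D.6}
$$

*Proof of Proposition 3.3(ii).* Take $K\ge768K_0$. If $\kappa>1/8$, then $\theta>1$ and (D.3) suffices. Otherwise let $\chi^0=\mathbf 1_{[-1/8,1/8]}*\varrho_{1/8,N}$, and use (D.5) with $T=N$ and $\delta=(\tau/K)^N\chi^0$.

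Lemma A.1(ii) and (D.2) give $\|\Phi(\delta)\|_{1/(8K_0),N}\le e^R(3\tau/K)^N$. Both $\sup|\lambda_1|$ and $\|\delta\|_{C^{\lceil m\rceil}}$ tend to zero as $N\to\infty$. By (D.6) and Taylor's theorem, $|F|\le2e^R(\tau\kappa)^N$ for $|z|\le\kappa$.

Choose the least $N$ for which this bound is at most $n^{-1/2}$. Then $\delta(0)=(\tau/K)^N\ge cn^{-\theta/2}$. Lemma D.1 and (D.3) complete the proof. ∎

## Appendix E. Proof of the lower bound in Theorem 3.1

We reduce the residual repeatedly, on shorter and shorter ranges of $z$. At each stage, $\delta$ and $f$ receive rapidly oscillating increments whose product has a slowly varying part that cancels the current residual. Cancelling an error by products of oscillations is the idea of Nash (1954). The constraint here is that the increment of $f$ must be generated by slopes within $\tau$ of one.

Fix $\gamma\le1/3$ with $1/\gamma$ an integer, and put
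$$
\sigma=\tau^\gamma,\qquad q=3/\gamma^2,\qquad L=(2q+1)/\gamma,\qquad\varpi=1+\gamma-\gamma^2 .
$$
Given $N$, let $T=LN$ and $\xi=N/\sigma$. Until the final subsection, **all constants depend on $\gamma$ alone**.

### E.1. Notation and two lemmas

For a function of $(u,z)$, define the submultiplicative norm
$$
\|G\|_{\rho,r,N}=\sum_{j,k}\omega_j(\rho,N)\,\omega_k(r,N)\sup_{u\in\mathbb R,\,|z|\le r}|\partial_u^j\partial_z^kG| .
$$
Write $G=O_{\rho,r}(\epsilon)$ if $\|G\|_{\rho/C,r/C,N}\le C^N\epsilon$. For a function of one variable, write $\phi=O_\rho(\epsilon)$ if $\|\phi\|_{\rho/C,N}\le C^N\epsilon$. These bounds multiply, and they remain true when the scales decrease. Let $[G]_k=\partial_z^kG(\cdot,0)/k!$. We use three rules.

**(a)** If $\phi=O_\rho(\epsilon)$ and $|t|\le1$, then $\phi(u+tz)=O_{\rho,\rho}(\epsilon)$. This follows from Lemma A.1(iv). In particular, $\bar\lambda=O_{\rho,\rho}(\epsilon)$ whenever $\lambda(\cdot,b)=O_\rho(\epsilon)$ uniformly in $b$.

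**(b)** For $|l|\le2L$ and $k\le T$, we have $e^{il\xi\,\cdot}=O_\sigma(1)$ and $z^k=O_{\rho,r}(r^k)$.

**(c)** If $G=O_{\rho,r}(\epsilon)$, then
$$
[G]_k=O_\rho(\epsilon r^{-k})\quad(k<T),\qquad G-\sum_{k<T}[G]_kz^k=O_{\rho,\sigma r}(\epsilon\sigma^T).
$$
The first bound holds because $\omega_k(r,N)\ge(r/L)^k/k!$ for $k\le T$. In the second, the terms with $k\ge T$ derivatives in $z$ gain the factor $\sigma^k\le\sigma^T$. For $k<T$, Taylor's theorem bounds the $k$th derivative of the remainder by $(\sigma r)^{T-k}\sup|\partial_z^TG|/(T-k)!$, and
$$
\sum_{k<T}\frac{(\sigma r)^T}{k!\,(T-k)!}\le(2L\sigma)^T\omega_T(r,N).
$$
The same estimate applies after differentiation in $u$.

The first lemma describes oscillating functions that the slopes can generate.

**Lemma E.1.** Let $l$ be an integer with $1\le|l|\le2L$, and let
$$
G=\operatorname{Re}\sum_{k<T}e^{il\xi u}G_k(u)z^k,\qquad G_k=O_1(\tau^{N+k}\sigma^{-k}).
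$$
There is a $\lambda$, supported in the union of the supports of the $G_k$, such that $\lambda(\cdot,b)=O_\sigma(\tau^N)$ uniformly in $b$ and $\bar\lambda-G=O_{\sigma,\sigma^2}(\sigma^T)$.

*Proof.* Let $S_k(t)$ be the Taylor polynomial of $(1+t)^{-k}$ of degree $T-1$. With $\mathcal D=(il\xi)^{-1}\partial_u$, put
$$
m_k=k!\,(il\xi)^{-k}e^{il\xi u}S_k(\mathcal D)G_k .
$$
By Lemma A.1(iii), $\mathcal D^jG_k=O_1(\sigma^j\tau^{N+k}\sigma^{-k})$ for $j\le2T$. The coefficients of $S_k$ are at most $4^T$ in modulus, and $k!\,\xi^{-k}\le L^T\sigma^k$. Thus $m_k=O_\sigma(\tau^{N+k})$.

The polynomial $(1+t)^kS_k(t)-1$ contains only powers between $T$ and $2T$, with coefficients at most $8^T$ in modulus. Hence
$$
\frac{m_k^{(k)}}{k!}=e^{il\xi u}(1+\mathcal D)^kS_k(\mathcal D)G_k=e^{il\xi u}G_k+O_\sigma(\sigma^{T-k}).
$$
Set $\lambda(a,b)=\operatorname{Re}\sum_{k<T}m_k(a)\ell_{k,T}(b)$. By (D.4), $\lambda(\cdot,b)=O_\sigma(\tau^N)$ and $[\bar\lambda]_k=\operatorname{Re}m_k^{(k)}/k!$ for $k<T$. Rules (a)–(c) finish the proof. ∎

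In Lemma E.1 each power of $z$ costs a factor $\tau$. The next lemma replaces a polynomial of degree below $LN$ by $L$ modulated polynomials of degree below $N$. Its proof uses Hermite's classical contour integral.

**Lemma E.2.** For each $k<T$ there are polynomials $p_{k,1},\dots,p_{k,L}$ of degree below $N$, with coefficients bounded by $C^N$, such that
$$
\sum_{l=1}^Le^{ilNt}p_{k,l}(t)=t^k+O(t^T)\qquad(t\to0).
$$

*Proof.* Let $H(\zeta)=\prod_{l=1}^L(\zeta-l)^N$, and let $H_k$ be the polynomial part of $H(\zeta)\zeta^{-k-1}$. At infinity, $H_k/H=\zeta^{-k-1}+O(\zeta^{-T-1})$. Integration over a large circle therefore gives
$$
\frac{k!}{(iN)^k}\,\frac1{2\pi i}\oint e^{iNt\zeta}\frac{H_k(\zeta)}{H(\zeta)}\,d\zeta=t^k+O(t^T).
$$
The residue of the integrand at $\zeta=l$ has the form $e^{ilNt}\sum_{j<N}c_j(iNt)^j/j!$. Here $|c_j|$ is at most the maximum of $|H_k/H|$ on $|\zeta-l|=1/2$, which is at most $C^N$. Finally, $N^j/j!\le e^N$ and $k!/N^k\le L^T$. ∎

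### E.2. The inductive step

Define
$$
\|\delta\|^*_{r,N}=\sum_k\tau^{-\min(k,qN)}\omega_k(r,N)\|\delta^{(k)}\|_\infty .
$$
This norm is submultiplicative, because $k\mapsto\min(k,qN)$ is subadditive. Say that a triple has *level* $(r,N)$ if
$$
\|\delta\|^*_{r,N}\le1,\qquad\|f\|_{r,r,N}\le2,\qquad\|F\|_{r,\sigma r,N}\le\tau^{(1+\gamma)qN}. \tag{E.1}
$$

**Lemma E.3.** Let $C_*\ge24$ be sufficiently large and $\tau$ sufficiently small, in terms of $\gamma$ alone. Take a triple of level $(r,N)$ supported in $[-x_0,x_0]$, and put
$$
r'=\sigma r/C_*,\qquad N'=\lfloor\varpi N\rfloor .
$$
There are increments $(\delta^+,\lambda_0^+,\lambda_1^+)$, supported in $[-x_0-3r,\,x_0+3r]$, with the following properties.

(i) $|\delta^+|\le2L\tau^{qN'+N}$.

(ii) Each of $\|\delta^+\|^*_{r',N'}$, $\|\bar\lambda_0^+\|_{r',r',N'}$, $\sup|\lambda_0^+|$ and $\sup|\lambda_1^+|$ is at most $2^{-N}$.

(iii) The residual of $(\delta+\delta^+,\lambda_0+\lambda_0^+,\lambda_1+\lambda_1^+)$ satisfies the third condition in (E.1) at $(r',N')$.

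Moreover, $\|\delta\|^*_{r',N'}\le\|\delta\|^*_{r,N}$ and $\|f\|_{r',r',N'}\le\|f\|_{r,r,N}$.

*Proof.* Dividing $a$, $u$ and $z$ by $r$ leaves the slopes unchanged, so we may take $r=1$. Put $T_1=qN'$. The choice of parameters gives
$$
T_1+3N\le(1+\gamma)qN,\qquad \sigma^T\le\tau^{N+(1+\gamma)T_1},\qquad \sigma^k\tau^{\min(k,qN)}\le\tau^{\min(k,T_1)}. \tag{E.2}
$$
The first inequality uses $q\gamma^2=3$. The second uses $(1+\gamma)^2\le2$. The third is trivial for $k\le qN$, and for larger $k$ it follows from $T_1-qN\le\gamma qN\le\gamma k$.

Since $N'\le2N$, we have $\omega_k(r',N')\le\sigma^k\omega_k(1,N)$. With the third inequality in (E.2), this proves the last sentence of the lemma.

Call a function *negligible* if it is $O_{\sigma,\sigma^2}(\tau^{N+(1+\gamma)T_1})$. By (E.2), every $O_{\sigma,\sigma^2}(\sigma^T)$ term is negligible. In products below, $\delta$ and $\delta^+$ are evaluated at $u+z$.

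*Step 1: decomposing the residual.* Let $\hat F=e^{-s\delta}F$. By (E.1), (E.2) and (D.2), $\hat F=O_{1,\sigma}(\tau^{T_1+3N})$. Put
$$
\Pi_l(u,z)=\sum_{k<T}[\hat F]_k(u)\,\sigma^kp_{k,l}(z/\sigma),\qquad 1\le l\le L .
$$
Each $\Pi_l$ is supported in $|u|\le x_0$ and is a polynomial in $z$ of degree below $N$. Its coefficients satisfy $[\Pi_l]_k=O_1(\tau^{T_1+3N}\sigma^{-k})$. The difference
$$
\hat F-\operatorname{Re}\sum_le^{il\xi z}\Pi_l \tag{E.3}
$$
is $O_{1,\sigma}(1)$. By Lemma E.2, its Taylor coefficients of order below $T$ vanish. By rule (c), it is negligible.

*Step 2: the increments of $\delta$ and $f$.* Let $\chi=\mathbf 1_{[-x_0-2,\,x_0+2]}*\varrho_{1,N}$, and define
$$
\delta^+(x)=\tau^{T_1+N}\chi(x)\sum_{l=1}^L2\cos(l\xi x),\qquad
\psi=-\tau^{-T_1-N}\operatorname{Re}\sum_{l=1}^Le^{-il\xi u}\Pi_l .
$$
Then (i) holds and $\delta^+=O_\sigma(\tau^{T_1+N})$.

In $\psi$, the coefficient of $e^{-il\xi u}z^k$ is $O_1(\tau^{2N}\sigma^{-k})$ for $k<N$ and zero otherwise. It is therefore $O_1(\tau^{N+k}\sigma^{-k})$. Lemma E.1, applied to each $l$, gives a $\lambda_0^+=O_\sigma(\tau^N)$ for which $\bar\lambda_0^+-\psi$ is negligible.

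*Step 3: cancellation.* We have $\Phi(\delta+\delta^+)=\Phi(\delta)+e^{s\delta}\Phi(\delta^+)$. By (D.2), $\Phi(\delta^+)-\delta^+=O_\sigma(\tau^{2T_1+2N})$, which is negligible. Up to negligible terms, therefore,
$$
\Phi(\delta+\delta^+)(f+\bar\lambda_0^+)-\bar\lambda_1
= e^{s\delta}(\hat F+\delta^+\psi)+e^{s\delta}\delta^+f+\Phi(\delta)\psi . \tag{E.4}
$$
For $|z|\le1$, we have $\chi(u+z)=1$ on the support of $\psi$. Hence
$$
\delta^+\psi=-\operatorname{Re}\sum_{l,l'=1}^L\big(e^{il'\xi(u+z)}+e^{-il'\xi(u+z)}\big)e^{-il\xi u}\Pi_l .
$$
The terms in which the exponentials in $u$ cancel sum to $-\operatorname{Re}\sum_le^{il\xi z}\Pi_l$. Together with $\hat F$ they give the negligible function (E.3). Thus (E.4) equals, up to negligible terms,
$$
\operatorname{Re}\sum_{1\le|l|\le2L}e^{il\xi u}G^l(u,z),\qquad G^l=O_{1,\sigma}(1). \tag{E.5}
$$

*Step 4: removing the oscillating terms.* We claim that
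$$
[G^l]_k=O_1\big(\tau^{N+\min(k,T_1)}\sigma^{-k}\big),\qquad k<T. \tag{E.6}
$$
The contributions of $e^{s\delta}\delta^+\psi$ and $e^{s\delta}\delta^+f$ to $G^l$ are $O_{1,\sigma}(\tau^{T_1+N})$, so they satisfy (E.6) by rule (c).

For $\Phi(\delta)\psi$, use $\|\Phi(\delta)\|^*_{1,N}\le e^R$. Lemma A.1(iii) and $N^k/k!\le e^N$ give
$$
[\Phi(\delta(u+z))]_k=\frac{\Phi(\delta)^{(k)}}{k!}=O_1(\tau^{\min(k,qN)}).
$$
By (E.2) this is $O_1(\tau^{\min(k,T_1)}\sigma^{-k})$. Multiply by the coefficients of $\psi$ found in Step 2. Since $\min(k_1,T_1)+k_2\ge\min(k_1+k_2,T_1)$, the claim follows.

Now expand each $G^l$ in powers of $z$, and split (E.5) into three parts.

- The terms of order $k<T_1$ satisfy the hypothesis of Lemma E.1. They equal $\bar\lambda_1^+$ up to a negligible function, for some $\lambda_1^+=O_\sigma(\tau^N)$ supported in $[-x_0-3,x_0+3]$.
- The terms of order $T_1\le k<T$ are $O_{\sigma,\sigma^2}(\tau^{N+T_1}\sigma^{T_1})$, and hence negligible.
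- The Taylor remainder is negligible by rule (c).

The new residual is thus negligible.

Take $C_*$ larger than twice every constant implicit in these bounds. By Lemma A.1(i), the four quantities in (ii) are at most $(C\tau)^N$, and the new residual has norm at most $(C\tau)^N\tau^{(1+\gamma)qN'}$ at $(r',\sigma r',N')$. Requiring $C\tau\le1/2$ proves (ii) and (iii). ∎

### E.3. Completion of the proof

Start from the triple (D.5), with $qN$ in place of $T$ and $\delta=\tau^{(q+1)N}\chi^0$. Then $\lambda_1=O_1(\tau^N)$ and $F=O_{1,1}(1)$. By (D.6), $[F]_k=0$ for $k<qN$, and $[F]_k=O_1(\tau^{(q+1)N})$ for $qN\le k<LN$. Rule (c) gives
$$
F=O_{1,\sigma}\big(\tau^{N+(1+\gamma)qN}\big).
$$
For $C_*$ large and $\tau$ small in terms of $\gamma$, this triple has level $(1/C_*,N)$. It also has $f=1$, and both $\|\delta\|^*_{1/C_*,N}$ and $\sup|\lambda_1|$ are at most $2^{-N}$.

Let
$$
J=\Big\lfloor\frac{\log(1/\kappa)}{\log(C_*/\sigma)}\Big\rfloor,\qquad \theta=\Big(1+\frac1q\Big)\varpi^{-J}.
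$$
We show that $\mathcal R_n\ge cn^{-\theta/2}$ for large $n$. If $J=0$, this follows from (D.3). Suppose $J\ge1$, so that $\kappa\le1/8$.

Apply Lemma E.3 a total of $J-1$ times, with
$$
r_j=C_*^{-1}(\sigma/C_*)^j,\qquad N_0=N,\qquad N_{j+1}=\lfloor\varpi N_j\rfloor .
$$
The number $J$ does not depend on $N$. For large $N$ the bounds in (ii) add up to at most $J2^{-N}\le1$, so all three conditions in (E.1) hold at every stage. For large $N$, the final triple has the following properties.

- Its support lies in $|x|\le1/4+3\sum_jr_j\le1/2$.
- The quantities $\sup|\lambda_0|$, $\sup|\lambda_1|$ and $\|\delta\|^*_{r_{J-1},N_{J-1}}$ are at most $J2^{-N}$. In particular, $\|\delta\|_{C^{\lceil m\rceil}}\to0$ as $N\to\infty$.
- By (i), $\delta(0)\ge\tau^{(q+1)N}/2$.
- On $|z|\le\sigma r_{J-1}=(\sigma/C_*)^J$, and hence on $|z|\le\kappa$,
$$
|F|\le\tau^{(1+\gamma)qN_{J-1}}\le\tau^{q\varpi^JN}.
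$$
The last inequality holds because $N_{J-1}/N\to\varpi^{J-1}$ and $1+\gamma>\varpi$.

Choose the least $N$ with $\tau^{q\varpi^JN}\le n^{-1/2}$. Then $\delta(0)\ge cn^{-\theta/2}$, and Lemma D.1 gives $\mathcal R_n\ge cn^{-\theta/2}$.

Finally, if $\tau$ is small in terms of $\gamma$, then $\log(C_*/\sigma)\le\gamma(1+\gamma)\log(1/\tau)$. Therefore
$$
\log\frac1\theta\ge\Big(\frac{\alpha}{\gamma(1+\gamma)}-1\Big)\log(1+\gamma-\gamma^2)-\frac{\gamma^2}{3}.
$$
Once $\gamma$ is small in terms of $\upsilon$, the right side is at least $\alpha-\upsilon(1+\alpha)$ for every $\alpha\ge0$. Hence $\theta\le\theta_+$. Together with (D.3), this proves the lower bound. ∎

## References

Beran, R. and P. W. Millar (1994). Minimum distance estimation in random coefficient regression models. *Annals of Statistics* 22.

Chen, X. and T. M. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics* 9.

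Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19. arXiv:1605.09601.

Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* 28. arXiv:1905.06584.

Hall, P. and J. L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics* 33.

Hoderlein, S., H. Holzmann, M. Kasy and A. Meister (2017). Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 84.

Hoderlein, S., H. Holzmann and A. Meister (2017). The triangular model with random coefficients. *Journal of Econometrics* 201.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

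Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Kasy, M. (2011). Identification in triangular systems using control functions. *Econometric Theory* 27.

Kasy, M. (2014). Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 81.

Lewbel, A. and S. M. Schennach (2007). A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics* 136.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60.

Newey, W. K. and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Newey, W. K., J. L. Powell and F. Vella (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8.

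Sunada, K. (2026). Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

*Weak Identification in Nonparametric Instrumental Variables Models* (2026). arXiv:2612.39251.
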